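# The log-Fisher Flow of Accelerated MCMC Can Need a Tower of Exponentials to Converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Liu, Zuo and Li accelerate the Metropolis–Hastings (MH) algorithm on a finite state space by damped Hamiltonian flows. Their preferred instance, the log-Fisher flow, combines the logarithmic mean with the relative Fisher information. They prove that it stays positive, but obtain convergence rates only for constant mobilities. We construct a monotone target on the path with $n$ states for which MH mixes in time $O(n^2)$, while the log-Fisher flow with Nesterov's damping $3/t$ needs a tower of exponentials of height proportional to $n$. The flow starts at rest, from a distribution whose entries are at least $n^{-C}$, and it drives one probability down to the reciprocal of the tower. For constant and other damping schedules we prove a similar lower bound, from initial data that have bounded energy but are extremely degenerate. An upper bound for nonincreasing damping shows that linear height is the correct order. All results concern the differential equation without restarts.

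**Keywords:** Markov chain Monte Carlo; Nesterov acceleration; Wasserstein metrics on graphs; Fisher information; lower bounds.

## 1 Introduction

The law of a reversible Markov chain evolves as the gradient flow of the Kullback–Leibler (KL) divergence in a discrete Wasserstein metric, whose mobility is the logarithmic mean (Maas, 2011). In Euclidean space, adding inertia and the damping $3/t$ to a convex gradient flow improves its rate to $O(t^{-2})$ (Su et al., 2016). Accelerated rates are also known on manifolds under curvature assumptions (Alimisis et al., 2020), and for displacement-convex functionals on continuous state spaces (Wang and Li, 2022; Chen et al., 2025; Monmarché, 2026).

Zhou et al. (2025) bring this idea to discrete sampling. Most of their experiments use the *log-Fisher* method, whose potential is the relative Fisher information. This potential is convex, and it keeps all probabilities above a positive constant (their Section 4.2). Their convergence theorem (Section 4.3) requires a constant mobility, so it does not cover this method.

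Positivity through Fisher information goes back to Chow et al. (2019). Cui et al. (2022) state singly exponential positivity bounds for undamped flows with a uniform reference measure. For the logarithmic mean with the KL potential, Zheng et al. (2026) prove exponential convergence near equilibrium. Negative results such as Bou-Rabee (2026) concern the loss of acceleration under time discretization. These works leave a basic question open:

*How long can the log-Fisher flow take to reach its target, and how small can its probabilities become?*

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=e^{\mathrm{tow}(j)}$. We show that both worst cases are governed by $\mathrm{tow}(\Theta(n))$. Thus no fixed number of exponentials suffices, either in a general convergence theorem or in the positivity theorem.

| | Damping | Target | Initial data | Convergence time |
|---|---|---|---|---|
| Theorem 2 | $3/t$ | monotone, on a path | at rest, $p_i\ge n^{-C}$ | $\ge\mathrm{tow}(\lfloor c_0n\rfloor)$ |
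| Theorem 3 | any $0\le\gamma\le e^n$ | uniform, on a path | degenerate, energy $\le1$ | $\ge\mathrm{tow}(\lfloor n/2\rfloor-4)$ |
| Theorem 4 | $3/t$ or a fixed constant | any graph, weights $\ge e^{-n^C}$ | energy $\le e^{n^C}$ | $\le\mathrm{tow}(n+o(n))$ |

*Table 1: Summary of the results.*

The heuristic behind Theorem 2 is the following. Under the damping $3/t$, the momentum difference between two parts of the path grows linearly in $t$. Since the energy is bounded, the two states at their junction must empty to about $t^{-2}$. The Fisher information charges for this in proportion to the mass of their neighbors. The neighbors therefore empty to about $1/\log t$, the next states to about $1/\log\log t$, and so on. Very little mass crosses this barrier, and it gains one state on each side only when the elapsed time is exponentiated.

The growing momentum difference resembles self-trapping in Josephson junctions (Smerzi et al., 1997). The proof follows the classical strategy of separating slow variables from fast oscillations (see Bornemann, 1998). The main work is to make the estimates uniform over a tower of scales.

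Section 2 recalls the flow, and Section 3 states the three theorems. Section 4 constructs the barrier, and Section 5 shows that the flow follows it. Section 6 discusses the limitations.

**Notations.** We write $\log^*x$ for the least $j$ with $\mathrm{tow}(j)\ge x$, and $x_\pm=\max(\pm x,0)$. Total variation distance is denoted by $\mathrm{TV}$. The letter $C$ and the symbols $O(\cdot)$ and $\asymp$ refer to absolute constants. The symbol $o(\cdot)$ refers to $n\to\infty$, uniformly in all other variables.

## 2 Preliminaries

### 2.1 The log-Fisher Flow

Let $\pi>0$ be a target on a connected graph with $n$ vertices. The random-walk MH chain has edge weights $\omega_{ij}=\min\{\pi_i/\deg i,\ \pi_j/\deg j\}$ and rates $Q_{ij}=\omega_{ij}/\pi_i$. Put $r_i=p_i/\pi_i$, and let $\Lambda(x,y)=\int_0^1x^\tau y^{1-\tau}d\tau$ be the logarithmic mean. With sums over edges, define

$$
\mathcal K=\frac12\sum\omega_{ij}\Lambda(r_i,r_j)(\psi_i-\psi_j)^2,\qquad 
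\mathrm I=\frac12\sum\omega_{ij}(r_i-r_j)\log\frac{r_i}{r_j},\qquad \mathcal H=\mathcal K+\mathrm I .
$$

The log-Fisher flow with continuous damping $\gamma\ge0$ is

$$
\dot p=\partial_\psi\mathcal H,\qquad \dot\psi=-\gamma(t)\psi-\partial_p\mathcal H. \tag{1}
$$

It satisfies $\dot{\mathcal H}=-2\gamma\mathcal K$. For $\gamma=3/t$, the solution from rest is obtained by the usual contraction argument applied to $\psi(t)=-t^{-3}\int_0^t t'^3\partial_p\mathcal H\,dt'$.

Both $\mathcal K$ and $\mathrm I$ are homogeneous of degree one in $p$, and $\mathcal K$ is nondecreasing in each $p_i$. Define

$$
G(u)=u+1-e^{-u},\qquad P(u)=-e^{-u}G(-u)=1+(u-1)e^{-u}.
$$

Both have the sign of $u$. Moreover $P\le2$, and $P\ge1$ on $[1,\infty)$. For $F(x,y)=(x-y)u$ with $u=\log(x/y)$,

$$
\partial_xF=G(u),\qquad y\,\partial_yF=yG(-u)=-xP(u). \tag{2}
$$

The second derivative of $F$ in the direction $(x\xi,y\eta)$ is $(x+y)(\xi-\eta)^2$, so $\mathrm I$ is convex.

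### 2.2 Positivity

The next lemma makes the argument of Zhou et al. quantitative.

**Lemma 1.** *Suppose that $B\ge1$, $\mathrm I\le B$, and $\omega_{ij}\ge1/B$ on every edge. Then $y_i=8B^2\max(1,1/r_i)$ satisfies $y_j\le e^{y_i}$ whenever $i$ and $j$ are adjacent.*

*Proof.* If $r_j\le r_i/2$, then $\log(r_i/r_j)\le4B^2/r_i\le y_i/2$. Hence in all cases $y_j\le2y_ie^{y_i/2}$. This is at most $e^{y_i}$ because $y_i\ge8$. ∎

## 3 Convergence Time of the log-Fisher Flow

### 3.1 Nesterov Damping from Rest

**Theorem 2.** *There are constants $c_0,C>0$ with the following property. For every large $n$, the path $\{1,\dots,n\}$ carries a nondecreasing target $\pi$ with $\pi_n/\pi_1\le e^{n^C}$, and a distribution $p^\circ$ with $\min_ip_i^\circ\ge n^{-C}$ and $\mathrm I(p^\circ)\le C/n^2$. For some $T\ge\mathrm{tow}(\lfloor c_0n\rfloor)$, every solution of (1) with*

$$
\gamma(t)=3/t,\qquad\psi(0)=0,\qquad\|p(0)-p^\circ\|_1\le n^{-2C}
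$$

*satisfies*

$$
\mathrm{TV}(p(t),\pi)\ge\tfrac13\quad(0\le t\le T),\qquad\qquad\min_ip_i(T)\le1/T.
$$

*For the same target and any initial law, MH is within total variation $n^2/t$ of $\pi$ at time $t$.*

The proof occupies Sections 4 and 5.

### 3.2 Arbitrary Damping

If the barrier is present initially, the shape of the damping schedule does not matter.

**Theorem 3.** *Let $\pi$ be uniform on the path $\{1,\dots,n\}$. There is an initial state with $p(0)>0$ and $\mathcal H\le1$ such that, for every continuous $\gamma\ge0$ on $[0,\infty)$,*

$$
\mathrm{TV}(p(t),\pi)\ge1-o(1)\qquad\text{whenever}\qquad t+\int_0^t\gamma\le\mathrm{tow}(\lfloor n/2\rfloor-3).
$$

*Proof.* Let $l=\lfloor n/2\rfloor-1$ and $M=\mathrm{tow}(l)$. Take $p_i(0)\propto\mathrm{tow}(\min\{i-1,n-i,l\})^{-2}$. The normalizing sum lies in $[2,3]$. Take $\psi_i(0)=0$ for $i\le l+1$, and $\psi_i(0)=M$ otherwise. Then $\mathcal K\le1/8$ and $\mathrm I\le\frac14\sum_{j\ge0}2/\mathrm{tow}(j)\le3/4$.

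Put $\Gamma=\int_0^t\gamma$. Homogeneity gives $\sum p_i|\partial_i\mathcal K|=\mathcal K$, and (2) gives $\sum p_i|\partial_i\mathrm I|\le\mathrm I+2$. Therefore every smooth $f$ satisfies

$$
\Big|\frac d{dt}\sum_ip_if(e^\Gamma\psi_i)\Big|\le e^\Gamma\|f'\|_\infty(2\mathcal K+\mathcal K+\mathrm I+2)\le5e^\Gamma\|f'\|_\infty .
$$

In the stated time range, both $e^\Gamma$ and $\int_0^te^\Gamma$ are at most $M^{1/4}$. Apply the inequality to cutoffs around $0$ and around $M$, with slopes at most $4/M$. We obtain states $i,j$ of mass at least $1/(4n)$ such that $e^\Gamma(\psi_j-\psi_i)\ge M/3$.

Some edge between $i$ and $j$ thus has momentum difference at least $M^{3/4}/(3n)$. Since $\mathcal K\le1$ and $\Lambda\ge\min$, an endpoint $z$ of that edge has $r_z\le1/M$. By Lemma 1 with $B=2n$, every state within distance $l-\log^*(n^4)$ of $z$ has $r\le32/n^2$. The states $i$ and $j$ lie outside this interval, on opposite sides. The interval therefore contains $n-o(n)$ states of the path, and its total mass is $o(1)$. ∎

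### 3.3 A Tower Upper Bound

**Theorem 4.** *On any connected graph, suppose that $n\le B$, all edge weights are at least $1/B$, and $\mathcal H(1)\le B$. Let $\gamma$ be nonincreasing on $[1,\infty)$ with $\gamma(1)\le B$. Put $X=\mathrm{tow}(n+\log^*(8B^2))$. Then for $t>1$,*

$$
\min_i r_i(t)\ge1/X,\qquad\|p(t)-\pi\|_1\le X^3\Big(\int_1^t\gamma\Big)^{-1/4}.
$$

*Proof.* Some $r_i$ is at least $1$, so Lemma 1 gives the first bound. Let $Y=\psi\cdot(p-\pi)$. Then $|Y|\le n\sqrt{2BX\mathcal K}\le X^2\sqrt{\mathcal K}$.

Convexity gives $\partial_p\mathrm I\cdot(p-\pi)\ge\mathrm I$. Since $\pi\le Xp$, we also have $\partial_p\mathcal K\cdot(p-\pi)\ge(1-X)\mathcal K$. Differentiating $Y$ yields

$$
\mathcal H\le(2+X)\mathcal K-\dot Y-\gamma Y.
$$

Multiply by $\gamma$ and integrate over $[1,t]$. We may assume $\Gamma=\int_1^t\gamma\ge1$. We use $\int\gamma\mathcal K\le B/2$ for the first term, the second mean value theorem for the second, and Cauchy–Schwarz for the third:

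$$
\Gamma\,\mathcal H(t)\le(2+X)B/2+2B^{3/2}X^2+B^{3/2}X^2\sqrt\Gamma\le X^3\sqrt\Gamma .
$$

Finally $r_i\le B$, so $|r_i-r_j|\le B\sqrt{2\mathrm I}$ on every edge. Hence $\|p-\pi\|_1\le X\sqrt{\mathcal H}$. ∎

## 4 Properties of the Barrier

### 4.1 The Target and the Scales

Fix a small absolute constant $\varepsilon$, then a large constant $A$, and let $n$ be large. Set

$$
k=\lfloor\varepsilon n\rfloor,\qquad L=n^A,\qquad T=\mathrm{tow}(\lfloor\varepsilon k/4\rfloor),\qquad(a,b,c,d)=(k,k+1,k+2,k+3).
$$

The ratios $\kappa_i=\pi_{i+1}/\pi_i$ define the target:

$$
\kappa_a=\kappa_b=e^L,\qquad\kappa_c=L/n,\qquad\kappa_i=1\ \text{ otherwise}.
$$

Thus $\pi$ is constant on the two *plateaus* $\{1,\dots,a\}$ and $\{d,\dots,n\}$. The barrier will form between the blocks $\mathcal L=\{1,\dots,b\}$ and $\mathcal R=\{c,\dots,n\}$. Note that $\pi(\mathcal L)\le2e^{-L}$.

Here $\omega_{i,i+1}=\pi_i/2$. Rescaling time by a factor $4$ preserves the damping $3/t$ and replaces $\mathcal H$ by

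$$
H=\sum_{i<n}\theta_i\big[(\psi_{i+1}-\psi_i)^2+u_i^2\big],\qquad
\theta_i=\Lambda\Big(p_i,\frac{p_{i+1}}{\kappa_i}\Big),\qquad u_i=\log\frac{\kappa_ip_i}{p_{i+1}} .
$$

For $m\in[\frac14,\frac34]$ and $\Psi\in[0,T]$, an *equilibrium* is a positive critical point of

$$
W(p)=\sum_{i<n}\theta_iu_i^2+\Psi^2\theta_b\qquad\text{subject to}\quad p(\mathcal L)=m,\quad p(\mathcal R)=1-m.
$$

Denote the Lagrange multipliers of the two constraints by $\mu$ and $\mu'$. We use the scales

$$
Z=L+\Psi,\qquad h=L+\log Z\le2Z,\qquad N=n\log h .
$$

We write $x\lesssim y$, or $x=\tilde O(y)$, if $|x|\le N^Cy$ with $C$ independent of $A$. We write $x\approx y$ if $x\lesssim y\lesssim x$. Only finitely many exponents $C$ occur, and we choose $A$ so that $N^C\le h^{1/100}$ for all of them.

### 4.2 Equilibrium Profiles

On a plateau, the equilibrium equations form a recursion. The following lemma is proved in Appendix A.

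**Lemma 5.** *Let $u_0=0$ and $G(u_i)+G(-u_{i-1})=\mu$ for $1\le i\le j$. Then each $u_i$ with $i\ge1$ has the sign of $\mu$, the sequence $|u_i|$ is nondecreasing, and $|\mu|\le|G(u_j)|$.*

*There is an absolute constant $\lambda_0>0$ such that, if $j$ is large and $0<u_j\le\mathrm{tow}(\lfloor\varepsilon j/4\rfloor)$, then*

$$
\mu j^2\le(1+\varepsilon)\lambda_0,\qquad e^{u_{j-1}}\asymp1+u_j,\qquad e^{u_1+\dots+u_{j-2}}\le\big(j\log(3+u_j)\big)^C .
$$

*If also $u_j\ge1$, then $\mu j^2\ge(1-\varepsilon)\lambda_0$.*

Put $\lambda=\lambda_0/k^2$, and abbreviate

$$
w=u_a,\qquad\ell=u_b,\qquad v=-u_c,\qquad s=np_d/L=p_ce^v,\qquad\Theta=\Psi^2\theta_b .
$$

Lemma 5 applies to the left plateau with $j=k$ and $u_j=w$. It applies to the right plateau, read backwards from $n$, with $j=n-k-2$, multiplier $\mu'$, and last term $G^{-1}(nG(v)/L)$.

Let $\langle\cdot\rangle$ denote the average over $\tau\in[0,1]$ with density proportional to $e^{\ell\tau}$. Direct integration gives

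$$
\langle\tau\rangle\asymp\frac1{1+\ell_-},\quad\langle1-\tau\rangle\asymp\frac1{1+\ell_+},\quad\operatorname{Var}\tau\asymp\frac1{1+\ell^2},\quad\theta_b=p_b\frac{1-e^{-\ell}}{\ell}\asymp\frac{p_be^{\ell_-}}{1+|\ell|}. \tag{3}
$$

By (2), the equilibrium equations at $b$ and $c$ are

$$
p_aP(w)=\Theta\langle\tau\rangle+p_b\,(G(\ell)-\mu), \tag{4}
$$

$$
sP(v)+\mu'p_c=\Theta\langle1-\tau\rangle-p_bP(\ell). \tag{5}
$$

Call an equilibrium *admissible* if $w,v\le5h$.

**Lemma 6.** *Every admissible equilibrium has $v>-1$, $w,v\le3h$, and $w\asymp L+v\asymp h$. It also satisfies the following.*

1. *We have $p_i\approx1$ for $i\notin\{a,b,c,d\}$ and $\theta_i\approx1$ for $i\notin\{a,b,c\}$. Moreover,*
$$
p_a\approx s\approx h^{-1},\quad p_b\lesssim Z^{-2},\quad\theta_a,\theta_c\gtrsim h^{-2},\quad\theta_b\approx(hZ^2)^{-1},
$$
$$
\Psi^2+\ell^2\asymp Z^2,\qquad\mu=(1+O(\varepsilon))\lambda,\qquad\mu'=O(\varepsilon\lambda).
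$$
2. *If $\ell\ge\sqrt h$, then $|v|\le1$, $\ell=L-2\log Z+O(\log h)$, and $p_a=(1+O(1/\ell))\,\theta_b(\Psi^2+\ell^2)$.*
3. *If $\ell<\sqrt h$, then $\Psi\ge e^{h/5}$, $v=2\log Z-L+O(\sqrt h)$, $\ell_-\lesssim1$, and*
$$
p_a=(1+\tilde O(h^{-1}))\,\Theta\langle\tau\rangle,\qquad sP(v)=(1+\tilde O(h^{-1}))\,\Theta\langle1-\tau\rangle. \tag{6}
$$
*If in addition $1\le v\le\sqrt L$, then $\ell<0$.*

*Proof.* **The left block.** Suppose $w\le L$. Then $p_b\ge p_a$, and Lemma 5 gives $\mu\le1$ and $p_i\le L^Cp_a$ for $i\le a$. Equation (4) gives $G(\ell)\le3$, so $p_b\le e^{3-L}$. This contradicts $m\ge1/4$.

Hence $w>L$, and $p$ decreases on $\mathcal L$. Lemma 5 gives the estimate for $\mu$, and

$$
p_i\approx1\ \ (i<a),\qquad p_a\approx1/w,\qquad p_b<p_a\le C/(kL).
$$

**The right block.** Suppose $v\le-1$. Then $\mu'<0$, and (5) gives $p_c\le-sP(v)\le2p_b$. Also $p_i\le p_d\le Lp_c/n$ for $i\ge d$. Thus $p(\mathcal R)\le(1+L)p_c\le C/k$, a contradiction. So $v>-1$.

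If $v\le\sqrt L$, consecutive log-ratios on the right plateau are $O(n/\sqrt L)$. The profile there is flat up to a factor $1+o(1)$, and

$$
s\asymp1/L,\qquad p_a/s=o(1). \tag{7}
$$

Using Lemma 5 for larger $v$, we obtain in all cases that $p_i\approx1$ for $i>d$, that $s\approx1/(L+v)$, and that $|\mu'|\le C/n^2$. Since $|\mu'|\le n|G(v)|/L$, the left side of (5) equals $(1+O(n/(L+v)))\,sP(v)$.

The definitions now give

$$
w+\ell-v=2L+\log(p_a/s)=2L+O(\log h). \tag{8}
$$

In particular, $|\ell|\le Ch$.

**The case $\ell\ge\sqrt h$.** Equations (3) and (4) give $e^{w-L}=p_a/p_b\asymp\ell+\Psi^2/\ell$. Hence $w=L+2\log Z+O(\log h)\asymp h$, and $p_a\approx1/h\lesssim s$. The right side of (5) is $O(p_a/\ell)$, so $|v|\lesssim1/\ell$.

Now (8) gives the formula for $\ell$, which forces $h\le2L$. Equation (4) gives the formula for $p_a$.

**The case $\ell<\sqrt h$.** By (8) and (4),

$$
h^{-C}e^{L-\ell}\le p_a/p_b\le Ce^{\ell_-}(h+\Psi^2).
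$$

If $h\le2L$, this forces $\Psi\ge e^{L/3}$. If $h>2L$, then $Z>e^L$. In both cases $\Psi\ge e^{h/5}$.

The terms containing $p_b$ in (4) and (5) are therefore smaller than the terms containing $\Theta$ by a factor $O(h^3/\Psi^2)$. Equations (3), (4) and (8) give

$$
w=L+2\log Z+\ell_-+O(\log h),\qquad v=2\log Z-L+\ell_++O(\log h).
$$

Thus $w\asymp L+v\asymp h$, and (6) follows. Dividing the two equations in (6) yields

$$
\langle1-\tau\rangle/\langle\tau\rangle=(1+o(1))\,sP(v)/p_a\lesssim1 .
$$

So $\ell_-\lesssim1$. For $1\le v\le\sqrt L$ the ratio exceeds $1$ by (7), which means $\ell<0$.

**Conclusion.** In both cases $w,v\le3h$ and $\theta_b(\Psi^2+\ell^2)\approx1/h$. If $\Psi\le L$, the first case applies and $\ell\ge L/2$. Hence $\Psi^2+\ell^2\asymp Z^2$ always. The bounds on $p_b$ and on the $\theta_i$ follow from $\Lambda(x,y)\asymp\max(x,y)/(1+|\log(x/y)|)$. ∎

### 4.3 Hessian and Existence

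Let $x=(p_i\xi_i)_i$ be a displacement with zero sum on each block. At an equilibrium, the Hessian of $W$ is

$$
S(x)=\sum_{i<n}\nu_i(\xi_i-\xi_{i+1})^2,
$$

where

$$
\nu_i=p_i+\frac{p_{i+1}}{\kappa_i}\quad(i\ne b),\qquad\nu_b=p_b(1+e^{-\ell})-\Theta\langle\tau(1-\tau)\rangle .
$$

Only $\nu_b$ can be negative. Introduce a norm and a two-variable form:

$$
\|\xi\|^2=\xi_b^2+\xi_c^2+h\sum_{i\ne b,c}\xi_i^2,\qquad S_*=\nu_a\xi_b^2+\nu_c\xi_c^2+\nu_b(\xi_b-\xi_c)^2 .
$$

**Lemma 7.** *At every admissible equilibrium, $hS_*\approx\xi_b^2+\xi_c^2$ and $hS\approx\|\xi\|^2$. There is a smooth family $\bar p(m,\Psi)$ of admissible equilibria on $[\frac14,\frac34]\times[0,T]$. With coordinatewise quotients and $\sigma=\Psi/(\Psi^2+\ell^2)$, it satisfies*

$$
\|\partial_\Psi\bar p/\bar p\|\lesssim\sigma,\qquad\|\partial_m^i\partial_\Psi^j\bar p/\bar p\|\lesssim h^{i/2}Z^{-j}\quad(1\le i+j\le2). \tag{9}
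$$

*Proof.* **Coercivity.** We have $\nu_a\approx\nu_c\approx1/h$ and $\nu_b\lesssim1/h$. By Cauchy–Schwarz, the claim on $S_*$ follows once we show

$$
\chi:=-\nu_b(\nu_a^{-1}+\nu_c^{-1})\le1-N^{-C}.
$$

For $\ell\ge1$, equation (4) gives $|\nu_b|\le Cp_a/\ell$. Thus $\chi\le1/2$ when $\ell$ exceeds a suitable power of $N$. Otherwise $|\ell|\lesssim1$ and (6) applies. Write $P(v)/(1+e^{-v})=1+\alpha$, where $\alpha=(v-2)/(e^v+1)<1/6$. Then

$$
\chi\le\langle\tau(1-\tau)\rangle\Big(\frac1{\langle\tau\rangle}+\frac{1+\alpha}{\langle1-\tau\rangle}\Big)+\tilde O(h^{-1})
=1-\frac{\operatorname{Var}\tau-\alpha\langle\tau\rangle\langle\tau(1-\tau)\rangle}{\langle\tau\rangle\langle1-\tau\rangle}+\tilde O(h^{-1}).
$$

The last numerator is at least $\frac12\operatorname{Var}\tau\approx1$ in each of three cases.

- If $v\le2$, then $\alpha\le0$.
- If $v\ge\sqrt L$, then $L+v\asymp h$ implies $\alpha\le1/h$.
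- If $2<v<\sqrt L$, then $\ell<0$. A decreasing density is a mixture of uniform laws on intervals $[0,y]$, so $\operatorname{Var}\tau\ge\langle\tau\rangle^2/3$.

Let $S_0$ be the part of $S$ coming from the plateau edges. Then

$$
S=S_0+S_*+\tilde O(h^{-3/2}\|\xi\|^2). \tag{10}
$$

The two zero-sum conditions give $\sum_{i\ne b,c}\xi_i^2\lesssim S_0+h^{-2}(\xi_b^2+\xi_c^2)$. Hence $hS\approx\|\xi\|^2$.

**Existence.** For $\Psi=0$, the function $W$ is strictly convex on the constraint set and infinite on its boundary. It therefore has a unique equilibrium. Equations (4) and (5) show that $w$, $\ell$ and $-v$ have a common sign, so $p_i/\pi_i$ is monotone. It decreases, because $p(\mathcal L)>\pi(\mathcal L)$. Thus $v<0<\ell$ and $\frac14\le(1+L)p_c$. It follows that $w<w+\ell\le3L$, so this equilibrium is admissible.

By Lemma 6, the admissible equilibria form a compact set and satisfy the admissibility inequalities strictly. They are nondegenerate, so the implicit function theorem continues the family over the whole rectangle.

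**Derivatives.** Write $p=\bar p(1+\xi)$ with $|\xi|_\infty\le1/2$. The derivatives in $\xi$ of $\theta_iu_i^2$ of orders two to four are $O(\bar p_i+\bar p_{i+1}/\kappa_i)$. Those of $\theta_b$ are $O(\bar\theta_b)$. Consequently, in the norm $\|\cdot\|$,

$$
\partial_\xi^j(hW)=\tilde O(1)\quad(2\le j\le4),\qquad\partial_\xi^j(hZ^2\theta_b)=\tilde O(1)\quad(0\le j\le3). \tag{11}
$$

A unit change in $m$ is produced by the relative displacement equal to $1/m$ on $\mathcal L$ and $-1/(1-m)$ on $\mathcal R$. Its norm is $\tilde O(\sqrt h)$. Differentiating the constrained equation $\partial_\xi(hW)=0$ once and twice, and using coercivity and (11), gives (9). ∎

### 4.4 Growth of the Hessian

As the barrier deepens, the Hessian grows and feeds energy into oscillations. The constant $4$ below is small enough for the damping $3/t$ to overcome this growth. We call the range $|2\log Z-L|\le C\sqrt L$, with $C$ sufficiently large, the *transition window*.

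**Lemma 8.** *Along the family $\bar p$, with the displacement $x$ held fixed,*

$$
\partial_mS\lesssim\sqrt h\,S,\quad\partial_\Psi S\lesssim\sigma S,\quad\partial_m\log\bar\theta_i\lesssim\sqrt h,\quad\partial_\Psi\log\bar\theta_i\lesssim\sigma .
$$

*Outside the transition window, $\partial_\Psi S\le(4+o(1))\sigma S$, and $\partial_\Psi\log\bar\theta_i=o(\sigma)$ for $i\ne b$.*

*Proof.* The displayed bounds follow from (9) and (11). Outside the window, Lemma 6 shows that $\ell\ge\sqrt h$ or $v\ge\sqrt h$.

Let $g=\partial_\Psi\log\bar p$. By (9), the coordinates $g_i$ with $i\ne b,c$ are $\tilde O(\sigma h^{-1/2})$. So are the derivatives of $\mu=G(u_1)$ and $\mu'=G(-u_{n-1})$. Differentiating the equilibrium equations at $b$ and $c$ gives, up to errors $\tilde O(\sigma h^{-3/2})$,

$$
\nu_ag_b+\nu_b(g_b-g_c)=-2\Psi\theta_b\langle\tau\rangle,\qquad
\nu_cg_c+\nu_b(g_c-g_b)=-2\Psi\theta_b\langle1-\tau\rangle .
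$$

Suppose $\ell\ge\sqrt h$. To the same accuracy, the right sides are $-2\sigma\nu_a$ and $0$. Both terms of $\nu_b$ are $\tilde O(h^{-3/2})$, and their derivatives are $\tilde O(\sigma h^{-3/2})$. Hence

$$
(g_b,g_c)=(-2\sigma,0)+\tilde O(\sigma h^{-1/2}).
$$

Suppose $v\ge\sqrt h$. By (6), the right sides are $-2\sigma\nu_a$ and $-2\sigma\nu_c$, again to the same accuracy. Coercivity of $S_*$ gives

$$
(g_b,g_c)=(-2\sigma,-2\sigma)+\tilde O(\sigma h^{-1/2}).
$$

Here $p_b(1+e^{-\ell})$ is negligible. The integrand defining $\Theta\langle\tau(1-\tau)\rangle$ has logarithmic derivative $2/\Psi+\tau g_b+(1-\tau)g_c=\tilde O(\sigma h^{-1/2})$. So again $\partial_\Psi\nu_b=\tilde O(\sigma h^{-3/2})$.

In both cases, for $i\ne b$, the logarithmic derivatives of $\nu_i$ and $\theta_i$ are $\tilde O(\sigma h^{-1/2})$. Indeed, $g_b$ enters those of edge $a$ with weight at most $1/w$. The quantity $g_c$ is either small itself, or enters those of edge $c$ with weight at most $1/v$.

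Finally $\partial_\Psi\xi_i=-g_i\xi_i$. Thus $\partial_\Psi S$ equals $4\sigma\nu_a\xi_b^2$ in the first case and $4\sigma S_*$ in the second, up to $\tilde O(\sigma h^{-1/2}S)$. Now apply (10). ∎

## 5 Damping and Lyapunov Analysis

We now prove Theorem 2. Take $p^\circ=\bar p(\frac12,0)$. Lemma 6 gives $\min p_i^\circ\ge L^{-3}$. Let the flow start at rest with $|p_i(0)/p_i^\circ-1|\le L^{-2}$ for all $i$.

### 5.1 Slow and Fast Variables

The slow variables are $m=p(\mathcal L)$ and $\Psi=\psi_n-\psi_1$. The fast variables are $q=(p_2,\dots,p_{n-1})$ and

$$
\phi_i=\psi_i-\psi_1\quad(i\in\mathcal L),\qquad\phi_i=\psi_i-\psi_n\quad(i\in\mathcal R).
$$

With $\Delta=\phi_c-\phi_b$ and $K=\sum\theta_i(\phi_{i+1}-\phi_i)^2$, we have $H=W+K+2\theta_b\Psi\Delta$, and

$$
\dot q=H_\phi,\quad\dot\phi=-\gamma\phi-H_q,\quad\dot m=-H_\Psi,\quad\dot\Psi=-\gamma\Psi+H_m .
$$

Let $E(m,\Psi)=W(\bar p)$. Stationarity and homogeneity give

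$$
E_m=\mu-\mu',\qquad E_\Psi=2\Psi\bar\theta_b\lesssim\sigma/h,\qquad E=\mu m+\mu'(1-m)=\lambda(m+O(\varepsilon)). \tag{12}
$$

In particular, $\mathrm I(p^\circ)=O(n^{-2})$.

Put $x=p-\bar p(m,\Psi)$, $S=S(x)$ and $\delta^2=h(K+S)$. Consider the largest interval $[0,t_*]\subset[0,T]$ on which

$$
m\in[\tfrac14,\tfrac34],\qquad0\le\Psi\le t,\qquad\delta\le(t+L)^{-1/10}. \tag{13}
$$

We have $t_*>0$, since $\delta(0)\le1/L$ and $\dot\Psi(0)=H_m/4\in(0,1)$. We will show that the bounds (13) are strict at $t_*$, which forces $t_*=T$.

On this interval $\|x/\bar p\|\lesssim\delta$, so $\theta_i=(1+o(1))\bar\theta_i$. Lemma 6 gives $\phi_i\lesssim\sqrt K$ on the plateaus, and $\phi_b,\phi_c\lesssim h\sqrt K$. Using also $\bar p_b\lesssim Z^{-2}$ and $\bar p_c\le e\bar\theta_c\lesssim1/h$, we obtain, for every vector $y$,

$$
\phi\cdot y\lesssim h^{-1/2}\|y/\bar p\|\sqrt K,\qquad\theta_b\Delta\lesssim h^{-1/2}Z^{-2},\qquad\theta_b\Delta^2\lesssim K/Z. \tag{14}
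$$

### 5.2 Growth of the Momentum

The derivative $H_m=\partial_{p_1}H-\partial_{p_n}H$ involves only the two end edges. Hence

$$
H_m=E_m+\tilde O(h^{-1/2})=(1+O(\varepsilon))\lambda .
$$

Set $f=E_m-\gamma\Psi$. Integrating $(t^3\Psi)'=t^3H_m$ shows that

$$
\Psi/t,\quad\dot\Psi\quad\text{and}\quad f\quad\text{are all}\quad(1+O(\varepsilon))\lambda/4. \tag{15}
$$

Thus $0<\Psi<t$ for $t>0$, and $Z\approx t+L$.

Let $\rho=t/(t^2+L^2)$. Then $\sigma\approx\rho$, and

$$
\gamma\ge3\rho,\qquad f\sigma\le(1+O(\varepsilon))\rho,\qquad\gamma\rho+|\dot\rho|\lesssim Z^{-2}. \tag{16}
$$

For the middle bound, note that $f\sigma=(1+O(\varepsilon))\,t^{-1}\Psi^2/(\Psi^2+\ell^2)$. If $\Psi\le L$, then $\ell/\Psi\ge L/t$. If $\Psi>L$, then $L/t=o(1)$.

Define $\mathcal D=-E_\Psi\partial_m+f\partial_\Psi$ and $Y=\mathcal D\bar p$. By (9), (12), (14) and (15),

$$
\dot m\lesssim(hZ)^{-1},\qquad\tfrac{d}{dt}E_\Psi\lesssim(hZ^2)^{-1},\qquad\dot f\lesssim Z^{-1}+t^{-1}.
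$$

Applying (9) again gives

$$
\|Y/\bar p\|\lesssim\rho,\qquad\|\dot Y/\bar p\|\lesssim Z^{-2},\qquad\|\dot{\bar p}/\bar p\|\lesssim Z^{-1}. \tag{17}
$$

### 5.3 Decay of the Oscillations

Define

$$
\mathcal F=H-E-\phi\cdot Y+\tfrac52\rho\,\phi\cdot x,\qquad R=(\delta^3+Z^{-1/2})/h .
$$

The term $\phi\cdot Y$ compensates for the motion of the equilibrium. The last term of $\mathcal F$ is the usual cross term for a damped oscillator. By (11), (14) and (17),

$$
\mathcal F=K+\tfrac12S+\tilde O(R). \tag{18}
$$

The equations of motion give two exact identities, in which $\mathcal D$ acts at fixed $(q,\phi)$:

$$
\frac d{dt}(H-E)=-\gamma\,\phi\cdot H_\phi+\mathcal D(H-E),\qquad
-\frac d{dt}(\phi\cdot Y)=Y\cdot H_q+\gamma\,\phi\cdot Y-\phi\cdot\dot Y .
$$

The last two terms are $\tilde O(R/Z)$ by (14), (16) and (17). Since $\gamma\Psi\le3$, we also have $\gamma\,\phi\cdot H_\phi=2\gamma K+\tilde O(R/Z)$.

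The operator $\mathcal D+Y\cdot\partial_q$ differentiates in the slow variables at fixed $(x,\phi)$. We apply it to the three parts of $H-E$.

- The function $W(\bar p+x)-E$ and its gradient vanish at $x=0$ for all $(m,\Psi)$. By (11), its derivative is $\frac12\mathcal DS+\tilde O(\rho\delta^3/h)$.
- The derivative of $K$ is $K'+\tilde O(\rho\delta^3/h)$, where $K'=\sum_i(\mathcal D\log\bar\theta_i)\,\theta_i(\phi_{i+1}-\phi_i)^2$.
- The derivative of $2\theta_b\Psi\Delta$ is $\tilde O(\theta_b|\Delta|)=\tilde O(R/Z)$.

For the cross term, the same estimates give

$$
\frac d{dt}(\phi\cdot x)=\phi\cdot H_\phi-x\cdot H_q-\phi\cdot\dot{\bar p}-\gamma\,\phi\cdot x=2K-S-\gamma\,\phi\cdot x+\tilde O(R).
$$

Adding these identities, and using $\phi\cdot x\lesssim\delta^2/h$ with (16), we find

$$
\dot{\mathcal F}=-(2\gamma-5\rho)K-\tfrac52\rho S+\tfrac12\mathcal DS+K'+\tilde O(R/Z).
$$

Outside the transition window, Lemma 8, (12), (14) and (16) give $\mathcal DS\le(4+O(\varepsilon))\rho S$ and $K'=o(\rho K)$. Since $2\gamma-5\rho\ge\rho$, equation (18) yields, for small $\varepsilon$,

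$$
\dot{\mathcal F}\le-\tfrac34\rho\,\mathcal F+\tilde O(R/Z). \tag{19}
$$

Inside the window, (19) holds with an additional term $N^C\rho\mathcal F$. There $h\le2L$ and $\log t=L/2+O(\sqrt L)$. The additional term therefore contributes a Grönwall factor of at most $\exp(L^{0.6})$. This is at most $t^{0.01}$ at every time after the window has been entered.

Let $t'\le t$ and $\eta=(t'+L)/(t+L)$. Then $\exp(-\frac34\int_{t'}^t\rho)\le2\eta^{0.75}$ and $h(t)/h(t')\le2\eta^{-0.01}$. By (13), $hR\lesssim(t+L)^{-0.3}$. Grönwall's inequality gives

$$
h\mathcal F(t)\lesssim(t+L)^{0.01}\Big[L^{-2}\Big(\frac L{t+L}\Big)^{0.74}+\int_0^t\eta^{0.74}(t'+L)^{-1.3}\,dt'\Big]\lesssim(t+L)^{-0.29}.
$$

By (18) and the choice of $A$, we obtain $\delta^2\le(t+L)^{-1/4}$. This strictly improves the last bound in (13).

### 5.4 The Trapped Mass

Let $J(t)=\int_0^tE_\Psi\ge0$. By (14),

$$
\dot m=-2\theta_b(\Psi+\Delta)=-(1+o(1))E_\Psi+O(Z^{-2}),
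$$

and $\int_0^{t_*}Z^{-2}dt\le C/(\lambda L)=o(1)$. Combining this with $\dot E=E_m\dot m+E_\Psi\dot\Psi$ and (15) gives

$$
m(t)-m(0)=-(1+o(1))J+o(1),\qquad\frac{E(t)-E(0)}\lambda=-\big(\tfrac34+O(\varepsilon)\big)J+o(1).
$$

By (12), the two left sides differ by $O(\varepsilon)$. Hence $J=O(\varepsilon)$ and $m(t)=\frac12+O(\varepsilon)$. All bounds in (13) are now strict, so $t_*=T$.

It follows that $\mathrm{TV}(p(t),\pi)\ge m(t)-2e^{-L}\ge1/3$ on $[0,T]$, and that $p_b(t)\lesssim(t+L)^{-2}$. Time $T$ in the original units is time $T/4$ here. Both claims about the flow follow.

It remains to treat MH. Its rates satisfy $Q_{i,i+1}=\frac12\ge Q_{i+1,i}$, so it reaches $n$ from any state in expected time at most $\sum_{i<n}2i\le n^2$. Two independent copies meet no later than the time at which the lower one reaches $n$. Coupling and Markov's inequality give the bound $n^2/t$. ∎

## 6 Discussions

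The positivity theorem of Zhou et al. produces a tower for the log-Fisher flow, and Theorem 2 shows that the dynamics attains such a tower from polynomially bounded initial data. The same example rules out any elementary bound on the convergence time under Nesterov's damping, in terms of $n$, $\min\pi$, $\min p(0)$ and the MH mixing time. The obstruction comes from the degenerate mobility. With a constant mobility and the same convex potential, the $O(t^{-2})$ argument of Su et al. applies.

The results have three limitations.

- Theorem 2 uses the vanishing damping $3/t$ and a prepared initial profile. The experiments of Zhou et al. keep the damping bounded below and initialize through MH. Theorem 3 covers their damping, but only from degenerate data. Whether constant damping from rest always converges in polynomial time, for polynomially bounded weights and damping parameters, is not settled here.
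- The particle algorithm resets its momentum when a state becomes nearly empty. It therefore leaves our trajectories, and we prove no lower bound for it.
- The heights of the upper and lower towers agree only up to a constant factor.

## Appendix A. Proof of Lemma 5

The map $u\mapsto G^{-1}(\mu-G(-u))$ is increasing, and $G(u_1)=\mu$. This proves the first assertions.

Now let $\mu>0$. We have $G(u_i)-G(u_{i-1})=\mu+2\cosh u_{i-1}-2$, and $1\le G'\le2$ on $[0,\infty)$. Therefore

$$
\tfrac\mu2+\cosh u_{i-1}-1\le u_i-u_{i-1}\le\mu+2\cosh u_{i-1}-2. \tag{20}
$$

If $0<u_{i-1}\le1$, then $1/u_{i-1}-1/u_i\ge1/3$. If $u_{i-1}\ge1$, then $u_i\ge\frac32u_{i-1}$. Consequently,

$$
u_1+\dots+u_{j-2}\le C\log j+3u_{j-2}.
$$

Inequality (20) also gives $e^{u_{i-1}}\le2(1+u_i)$. Applying this twice bounds $u_{j-2}$ and proves the estimate on $e^{u_1+\dots+u_{j-2}}$.

Let $i(\mu)$ be the first index at which the recursion, continued indefinitely, reaches $1$. Fix $y_*>0$ and let $\mu\to0$. While $y_i=u_i/\sqrt\mu$ is at most $y_*$,

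$$
y_{i+1}-y_i=\tfrac12\sqrt\mu\,(1+y_i^2)\,\big(1+O_{y_*}(\sqrt\mu)\big).
$$

The number of steps needed to pass $y_*$ is thus asymptotic to $2\arctan(y_*)/\sqrt\mu$. At most $1+3/(y_*\sqrt\mu)$ further steps are needed to reach $u_i\ge1$. Letting $y_*\to\infty$ shows that

$$
\mu\,i(\mu)^2\longrightarrow\lambda_0:=\Big(\int_0^\infty\frac{2\,dy}{1+y^2}\Big)^2\qquad(\mu\to0).
$$

Beyond $i(\mu)$, the inequalities $u_i\ge\frac32u_{i-1}$ and $u_i\ge e^{u_{i-1}}/2-1$ give $u_{i(\mu)+l+C}\ge\mathrm{tow}(l)$. The assumption on $u_j$ therefore implies $i(\mu)\ge(1-\varepsilon/4)j-C$. Since $u_i\ge i\mu/2$, this forces $\mu\to0$ as $j\to\infty$. Hence $\mu j^2\le(1+\varepsilon)\lambda_0$ for large $j$. If $u_j\ge1$, then $i(\mu)\le j$, which gives the lower bound on $\mu j^2$.

Finally $\mu\le1$, so (20) gives $1+u_j\le2e^{u_{j-1}}$. Thus $e^{u_{j-1}}\asymp1+u_j$. ∎
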